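\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title{Fixation probabilities for the Moran process with three cyclically dominant strategies: explicit winners and games with no large population limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study which strategy fixates in the Moran process when the population size $N$ is large and the pay-off matrix is of rock-paper-scissors type. Each strategy is given an explicit index, and those with index above 1 have vanishing fixation probability. If the interior equilibrium of the replicator dynamics is unstable and the population starts at another interior point, then, away from transition values, the winner is with high probability a periodic function of $\log\log N$. If the equilibrium is stable and no index equals $1/2$ or 1, there is a threshold at $1/2$. When some indices are below it, only those strategies can win. Otherwise there is again a periodic law in $\log\log N$. Its period is explicit, and its set of phases is determined by the optimal large deviation paths, being a single point if the optimal path is unique. For an open set of pay-off matrices we locate the phase with no hypothesis on these paths. These games have a globally stable equilibrium, and yet, for all interior initial frequencies, two of the fixation probabilities have lower limit 0 and upper limit 1 as $N\to\infty$.
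\end{abstract}

\section{Introduction}

The Moran process \cite{moran} describes a population of constant size $N$ in which, at each step, the offspring of one individual replaces another. In the version used in Evolutionary Game Theory \cite{taylor}, individuals adopt strategies and their fitnesses are read from a pay-off matrix. Without mutations one strategy eventually takes over, and the basic problem is to say which. For two strategies there is an exact formula. It underlies the classification in \cite{taylor} and the asymptotics in \cite{antal} and \cite{graphshapes}: for a generic game and generic initial frequencies, one strategy, independent of $N$, fixates with probability tending to 1.

With three strategies that formula is lost. Ferreira and Neves \cite{FN} bounded the fixation probabilities by coupling with birth-death processes, and deduced that a strict Nash equilibrium wins if it is frequent enough. They left as their main problem a classification of all possible behaviors, comparable to that of Bomze \cite{bomze} for the replicator dynamics. More recently, \cite{braga} and \cite{yuz} obtained expansions for weak selection.

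In this paper we take up the problem for games with cyclic dominance, at fixed intensity of selection. The usual tools say little here. No pure strategy is a Nash equilibrium. Comparing the exponential costs of reaching the three vertices gives a tie, because the vertices are joined by orbits of the replicator dynamics. For neutrally stable coexistence, Frean and Abraham \cite{frean} and Berr, Reichenbach, Schottenloher and Frey \cite{berr} found by simulations and heuristic arguments the \textit{law of the weakest}: the slowest invader wins. It is suggested in \cite{berr} that the same reasoning extends to stable coexistence. Extinction in the related May-Leonard model was studied in \cite{barendregt} and \cite{serrao}.

We will attach to strategy $i$ an explicit index $\sigma_i$, see (\ref{sigma}), and prove the following for interior initial frequencies.
\begin{itemize}
\item If $\sigma_i>1$, the fixation probability of $i$ tends to 0 (Theorem \ref{thexcl}).
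\item If the interior equilibrium is unstable and we do not start at it, the strategies with $\sigma_i<1$ take turns as the winner, periodically in $\log\log N$ (Theorem \ref{thunstable}).
\item Suppose that the equilibrium is stable and no index equals $1/2$ or 1. If some indices are below $1/2$, only those strategies can win (Theorem \ref{thtrap}). Otherwise a periodic law holds again, up to a set of phases defined by a variational problem (Theorem \ref{thstable}). If that problem has a unique solution, there is a single winner in the first case and a single phase in the second.
\item For an open set of games with a globally stable equilibrium, the winner keeps changing as $N$ grows (Theorem \ref{thopen}). This needs no hypothesis on the variational problem.
\end{itemize}
The last result covers, for instance, the pay-off matrix
\begin{equation}\label{example}
\begin{pmatrix}2&e^S&6\\ 5&3e^S&1\\ 1&4e^S&3\end{pmatrix}
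\end{equation}
for any large fixed $S$. For large $N$ outside transition windows, either strategy 1 or strategy 3 fixates with probability close to 1, and replacing $N$ by $N^2$ exchanges them. Thus even generic games with three strategies cannot be classified by the limits of their fixation probabilities.

The stable case is the hard one, and its mechanism is the following. Near a vertex one rare type grows at some rate $\lambda$ and the other declines at some rate $\mu$. A fluctuation which drives the first type towards extinction makes it decline at rate $\lambda$. If the fluctuation stops after time $t$, that type needs another time $t$ to recover, and the second type declines for a total time $2t$. So, if $2\mu>\lambda$, it eventually becomes cheaper to spare the first type and eliminate the second. This explains the threshold $1/2$. Each change of target multiplies the logarithm of the smallest frequency by a constant, and the winner is decided when that frequency reaches $1/N$.

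The closest phenomenon we know is Day's \textit{cycling} \cite{day}, see also \cite{BG}: the exit point of a diffusion through an unstable periodic orbit rotates with the logarithm of the noise. Our boundary is instead a cycle of saddles on which the noise degenerates. Among the tools below, the piecewise linear approximation in logarithmic scale is familiar in deterministic \cite{GH} and stochastic \cite{DM} population dynamics. The reversal of the growth rate of a branching process conditioned on extinction is classical \cite{AN}. Our comparisons with birth-death processes are in the spirit of \cite{FN}.

Sect. \ref{secdef} fixes the notation. Sect. \ref{secexcl} treats indices above 1 and Sect. \ref{secunstable} the unstable case. In Sect. \ref{seclast} we describe the last excursion from a stable equilibrium, and in Sect. \ref{secstable} we deduce which strategy fixates. Sect. \ref{secopen} deals with the family containing (\ref{example}), and Sect. \ref{secconc} with what remains open. Estimates on birth-death processes are collected in the Appendix.

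\section{Definitions and notations}\label{secdef}

\subsection{The Moran process with three strategies}

Strategies are numbered $1,2,3$, modulo 3. A state is a vector $n=(n_1,n_2,n_3)$ of non-negative integers with sum $N$. Given a pay-off matrix $M=(m_{jk})$ with positive entries, the fitness of type $j$ is $(\sum_k m_{jk}n_k-m_{jj})/(N-1)$. At each step an individual drawn proportionally to fitness reproduces, and its offspring replaces a uniformly drawn individual. An intensity of selection $w\in(0,1]$, as in \cite{FN}, is included by replacing $m_{jk}$ with $1-w+wm_{jk}$.

Let $\Lambda$ be the open triangle of positive frequency vectors, with vertices $e_1,e_2,e_3$. For $x\in\Lambda$, $\pi_i^N(x)$ is the fixation probability of strategy $i$ from a state closest to $Nx$. \textit{With high probability} means with probability tending to 1 as $N\to\infty$.

\subsection{Cyclic dominance}

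We always assume that, for each $i$,
\[
\lambda_i=m_{i+1,i}-m_{ii}>0,\qquad \mu_i=m_{ii}-m_{i-1,i}>0 .
\]
Near $e_i$, type $i+1$ grows at rate $\lambda_i$ and type $i-1$ declines at rate $\mu_i$. Note that
\begin{equation}\label{diff}
(Mx)_i-(Mx)_{i-1}=\lambda_{i-1}x_{i-1}+\mu_ix_i-(\lambda_{i+1}+\mu_{i+1})x_{i+1}.
\end{equation}
Put $\rho_i=\mu_i/\lambda_i$ and $\rho=\rho_1\rho_2\rho_3$. The replicator dynamics $\dot x_j=x_j((Mx)_j-x\cdot Mx)$ has a unique equilibrium $x^*\in\Lambda$. By a theorem of Zeeman \cite{zeeman}, see also \cite[Sect. 7.7]{HS}, $x^*$ is globally asymptotically stable in $\Lambda$ if $\rho<1$, and all other orbits in $\Lambda$ tend to the boundary if $\rho>1$.

The \textit{index} of strategy $i$ is
\begin{equation}\label{sigma}
\sigma_i=\begin{cases}\max\{\rho_i,\ \rho_i\rho_{i+1},\ \rho\}&\text{if }\rho\le1,\\
\max\{\rho_i,\ \rho_i\rho_{i+1},\ 1\}/\rho&\text{if }\rho>1,\end{cases}
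\end{equation}
and we write $\kappa_i=\max\{1,\sigma_i\}$. We also define
\[
\gamma_i=\begin{cases}1&\text{if }\sigma_i\ge1,\\ 1/\sigma_i&\text{if }\rho>1\text{ and }\sigma_i<1,\\ \sigma_i/(2\sigma_i-1)&\text{if }\rho<1\text{ and }1/2<\sigma_i<1.\end{cases}
\]
Suppose the three $\gamma_i$ are defined and $\Gamma=\gamma_1\gamma_2\gamma_3>1$. Divide the circle $\mathbb T=\mathbb R/(\log\Gamma)\mathbb Z$ into the open, possibly empty, arcs
\[
J_1=(0,\log\gamma_1),\quad J_2=(\log\gamma_1,\log(\gamma_1\gamma_2)),\quad J_3=(\log(\gamma_1\gamma_2),\log\Gamma).
\]
Let $\Theta\subset\mathbb T$ be compact and non-empty. We say that fixation from $x$ \textit{rotates with phase set} $\Theta$ if, for each $i$ and each compact $J\subset J_i$,
\[
\pi_i^N(x)\to1\quad\text{as }N\to\infty\text{ along the integers with }\log\log N-\Theta\subset J .
\]
If in addition $\Theta$ lies in an arc shorter than both $J_i$ and $J_k$, with $i\ne k$, then $\pi_i^N(x)$ and $\pi_k^N(x)$ have lower limit 0 and upper limit 1.

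\subsection{Logarithmic coordinates}

Let $M^S$ be $M$ with its second column multiplied by $e^S$, $S\ge0$. This does not change the $\rho_i$. We work with the process defined by $M^S$, but allow $S>0$ only if
\begin{equation}\label{H}
\rho_2>1,\qquad \rho_1\rho_2>1/2,\qquad \rho_3>1/2,\qquad \rho<1/2 .
\end{equation}
Positive $S$ is needed only for Sect. \ref{secopen}, and may be ignored on a first reading. The positive constants $c$, $C$, and those implied in $O(\cdot)$, depend on $M$ but not on $S$ or $N$. Under (\ref{H}) they can be chosen locally uniformly in $M$. The size $N$ is always large, depending on all other parameters.

Let $s=(0,S,0)$. Fixation probabilities are unchanged if we use continuous time, with jumps $n\to n+e_j-e_k$ at rate $F_jn_jn_k/N$, where
\[
F_j=\frac{\sum_k m_{jk}e^{s_k}n_k-m_{jj}e^{s_j}}{\sum_k e^{s_k}n_k}.
\]
We denote by $P_n$ the law of this process started at $n$. The count $n_j$ has birth rate $u_jn_j$ and death rate $v_jn_j$, where $u_j=(1-n_j/N)F_j$ and $v_j=\sum_{k\ne j}F_kn_k/N$. Both $u_j$ and $v_j$ lie between $c(1-n_j/N)$ and $C(1-n_j/N)$, and $u_j-v_j=F_j-\sum_kF_kn_k/N$.

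We represent a state by the point $Y=(\log n_j+s_j)_j$ of the plane $\mathbb R^3/\mathbb R(1,1,1)$, with norm $\|y\|=\max_jy_j-\min_jy_j$. After an extinction we set $\|Y\|=\infty$. The initial point is denoted by $y$. With $p_j(y)=e^{y_j}/\sum_ke^{y_k}$ we have $F=Mp(Y)+O(e^S/N)$. By Kurtz's theorem \cite{kurtz}, if the initial frequencies converge in $\Lambda$, then $Y$ converges in probability, on bounded time intervals, to a solution of $\dot y=Mp(y)$. This is the replicator dynamics of $M$ for $p(y)$.

Let $d_j(y)=\max_k(y_k-s_k)-(y_j-s_j)$ and $d=\max_jd_j$. Then
\begin{equation}\label{count}
\tfrac13Ne^{-d_j(Y)}\le n_j\le Ne^{-d_j(Y)} .
\end{equation}
We have $d(y)=\|y-s\|$, so $d$ is the norm when $S=0$.

Put $a_i=y_i-y_{i+1}$ and $b_i=y_i-y_{i-1}$. The plane is the union of the sectors $R_i=\{a_i,b_i\ge0\}$, and $\|y\|=\max\{a_i,b_i\}$ on $R_i$. The sectors $R_{i-1}$ and $R_i$ meet along the ray $E_i=\{b_i=0\le a_i\}$. Let $\Phi_t$ be the flow with constant velocity $Me_i$ in $R_i$, that is,
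\[
(\dot a_i,\dot b_i)=(-\lambda_i,\mu_i).
\]
An orbit in $R_i$ crosses $E_{i+1}$ at norm $b_i+\rho_ia_i$. One full turn takes $y$ to $\rho y$. Its duration, and the norms along it, are between $c\|y\|$ and $C\|y\|$.

\begin{proposition}\label{shadow}
There are $L_0$ and $C_0$ with the following property. If $\|y\|\ge L_0$, $T$ is at most the duration of two turns from $y$, and $\bar d=\max_{t\le T}d(\Phi_ty)$, then
\[
P_n\Big(\sup_{t\le T}\|Y(t)-\Phi_ty\|\ge C_0\Big)\le C\exp(-cNe^{-\bar d}).
\]
\end{proposition}

\textbf{Proof}
Let $\tau$ be the smaller of $T$ and the first time the distance reaches $C_0$. The function $d(\Phi_ty)$ is piecewise linear with a bounded number of pieces. Its slopes are differences of two entries in a column of $M$, and are not zero. Hence $\int_0^Te^{d(\Phi_ty)}dt\le Ce^{\bar d}$. By (\ref{count}), Proposition \ref{basic}(a) applies with $\nu=cNe^{-\bar d}$. Outside an event of the stated probability, the curve $z(t)=y+\int_0^tMp(Y)$ therefore satisfies $\|Y-z\|\le1$ on $[0,\tau]$. It remains to bound $\|z(t)-\Phi_ty\|$ by a constant independent of $C_0$.

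When $z\in R_i$ has coordinates $a,b$, we have $p_{i+1}(Y)\le e^{1-a}$ and $p_{i-1}(Y)\le e^{1-b}$. Thus
\[
(\dot a,\dot b)=(-\lambda_i,\mu_i)+O(e^{-a}+e^{-b}).
\]
By (\ref{diff}), moreover, $\dot b\ge c$ whenever $a$ is large, and $\dot a\le-c$ whenever $b$ is large. So, while $\|z\|$ is large, $z$ crosses the rays in the same direction as $\Phi$. In each sector it first has $a\ge b$ and $\dot b\ge c$, and then $b\ge a$ and $\dot a\le-c$. The integral of $e^{-a}+e^{-b}$ over the sector is therefore bounded. By induction over the boundedly many sectors visited, the times and points of the crossings of $z$ differ by $O(1)$ from those of $\Phi_ty$, and $\|z\|$ stays large if $L_0$ is large. This gives the bound. $\blacksquare$

Finally, let $D(y)$ be the supremum of $d$ along the \textit{forward} $\Phi$-orbit of $y$ if $\rho\le1$, and along the \textit{backward} orbit if $\rho>1$. The function $d$ is convex, $d(0)=S$, and $d=S+\|y\|$ on $E_1$. The supremum is thus attained at $y$ or at one of the three nearest crossings, which depend linearly on $y$ in each sector. Consequently $D$ is Lipschitz, uniformly in $S$, and
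\begin{equation}\label{Dsize}
S+c\|y\|\le D(y)\le S+C\|y\| .
\end{equation}
Suppose $S=0$ and $y\in E_i$. By (\ref{sigma}), $\sigma_i\|y\|$ is the largest norm of a later crossing if $\rho\le1$, and of an earlier crossing if $\rho>1$. In particular $D(y)=\kappa_i\|y\|$.

\section{Strategies which do not fixate}\label{secexcl}

In this section and the next, $S=0$.

\begin{theorem}\label{thexcl}
If $\sigma_i>1$, there is $c>0$ such that, for each $x\in\Lambda$ and large $N$, $\pi_i^N(x)\le N^{-c}$. In particular, if two indices exceed 1, the remaining strategy fixates with high probability.
\end{theorem}

\textbf{Proof}
Let $\zeta$ be the time of the first extinction. We claim that, from any interior state with $D(y)\ge\log N$, with probability at least $c$ we have $D(Y)\le D(y)+C$ on $[0,\zeta)$.

Let $A$ be a large constant and $T$ the first time at which $\|\Phi_ty\|\ge\log N-A$. This happens within one turn, and $D(\Phi_ty)\le D(y)$ for $t\le T$. If $T>0$, Proposition \ref{shadow} shows that $Y$ follows $\Phi$ up to time $T$ with probability at least $1/2$. In either case, some type then has at most $e^{A+C_0}$ individuals. It dies out in the next unit of time with probability at least some $c_1>0$. By Proposition \ref{basic}(b), outside an event of probability $c_1/2$, all $n_k+1$ change by bounded factors during that unit. Since $D$ is Lipschitz, the claim follows.

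Each jump before $\zeta$ changes $D(Y)$ by $O(1)$. The claim and the strong Markov property therefore give, from the initial frequencies $x$,
\begin{equation}\label{overshoot}
P\Big(\sup_{t<\zeta}D(Y(t))\ge\log N+r\Big)\le Ce^{-cr}.
\end{equation}

Next, $D\ge\sigma_id_{i+1}$. Indeed, $d_{i+1}=0$ on $R_{i+1}$. Along the piece of orbit in $R_{i-1}\cup R_i$ through a point $y$, $d_{i+1}$ is largest at the crossing $z\in E_i$, where it equals $\|z\|$. The value $\sigma_i\|z\|$ is the norm of another crossing, which lies on the half-orbit defining $D(y)$.

Choose $\delta>0$ with $\sigma_i(1-\delta)>1+\delta$. If $n_{i+1}\le N^\delta$ just before $\zeta$, then $D(Y)\ge(1+\delta)\log N$ at that moment. By (\ref{overshoot}) this has probability at most $CN^{-c\delta}$. Otherwise, at time $\zeta$ either $i$ is extinct, or $n_{i-1}=0$ and $n_{i+1}\ge N^\delta$. Proposition \ref{basic}(c) finishes the proof. $\blacksquare$

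As a check, in the zero-sum case $\mu_{i+1}=\lambda_i$ we get $\sigma_i=\lambda_{i-1}/\min_k\lambda_k$, in agreement with the law of the weakest \cite{frean,berr}.

\section{Unstable coexistence}\label{secunstable}

\begin{theorem}\label{thunstable}
Suppose $\rho>1$. Then $\Gamma=\rho$, and for each $x\in\Lambda\setminus\{x^*\}$ there is $\theta(x)\in\mathbb T$ such that fixation from $x$ rotates with phase set $\{\theta(x)\}$.
\end{theorem}

\textbf{Proof}
Let $z_k\in E_k$, $k\in\mathbb Z$, be the successive crossings of the $\Phi$-orbit of $y\neq0$. We have $D(z_{k-1})=\sigma_k\|z_k\|$ and $D(z_k)=\kappa_k\|z_k\|$. Hence $D(z_k)=\gamma_kD(z_{k-1})$ and $\Gamma=\rho$. Define $\psi(y)=\log D(z_0)\in\mathbb T$. On each sector $\psi$ is the logarithm of a positive linear function, and $\psi(\rho y)=\psi(y)$. So, if $\|y_0\|$ is large and $\|y_{k+1}-\rho y_k\|\le C_0$ for each $k$, the norms grow geometrically and
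\begin{equation}\label{psi}
|\psi(y_k)-\psi(y_0)|\le C/\|y_0\|\quad\text{for all }k .
\end{equation}
The replicator orbit of $x$ tends to infinity in our coordinates. By the second half of the proof of Proposition \ref{shadow}, sampling it once per turn, from a large time on, gives such a sequence. Thus $\psi(y_k)$ has a limit $\theta(x)$.

Let $J\subset J_i$ be compact, at distance at least $3\delta$ from the ends of $J_i$, and suppose $\log\log N-\theta(x)\in J$. By Kurtz's theorem, with high probability the process comes within distance 1 of a fixed $y_k$ with large norm. From there we apply Proposition \ref{shadow} turn by turn, until a turn ends with $D\ge\rho^{-2}\log N$. There are $O(\log\log N)$ turns, each with $\bar d\le\rho^{-1}\log N$. With high probability we so reach a point $y$ with $|\psi(y)-\theta(x)|<\delta$, by (\ref{psi}), and
\[
\rho^{-2}\log N\le D(y)\le\rho^{-1}\log N+C .
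\]

The orbit of $y$ has a crossing $z_k\in E_i$ with $D(z_{k-1})\le e^{-2\delta}\log N$ and $\|z_k\|\ge e^{2\delta}\log N$. For small $\eps$, it first reaches norm $(1-\eps)\log N$ between $z_{k-1}$ and $z_k$, within two turns after $y$. At that point $b_{i-1}=(1-\eps)\log N$ and
\[
2\delta\rho_{i-1}^{-1}\log N\le a_{i-1}\le e^{-2\delta}\log N .
\]
By Proposition \ref{shadow}, with high probability the process reaches a state with $n_{i+1}\le CN^\eps$ and $N^{2\alpha}\le n_i\le N^{1-2\alpha}$, where $\alpha>0$ does not depend on $\eps$.

By Proposition \ref{basic}(b), with high probability no $n_j+1$ changes by a factor $N^\alpha$ during a further time $c\alpha\log N$. As long as this holds the frequencies are near $e_{i-1}$, and $e^{\mu_{i-1}t/2}n_{i+1}(t)$ is a supermartingale. If $\eps$ is small, type $i+1$ is thus extinct at the end of this period with high probability, while $n_i\ge N^\alpha-1$. Strategy $i$ then fixates with high probability by Proposition \ref{basic}(c). $\blacksquare$

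For example, if all $\rho_i=2$, then all $\gamma_i=2$, and squaring $N$ passes the victory from $i$ to $i+1$.

\section{Stable coexistence: the last excursion}\label{seclast}

From now on $\rho<1$ and no index equals $1/2$ or 1. We have $\sigma_i=\rho_i\kappa_{i+1}$, hence $\prod_i\min\{1,\sigma_i\}=\rho$. In particular some index is below 1.

\subsection{The probability of not returning}

Call $\{\|y\|\le L_0\}$ the \textit{core}. We enlarge $L_0$ so that the equilibrium is interior to the core and $(1-\rho)L_0\ge2C_0$. Let $h(n)$ be the probability of never visiting the core, and let $Q_n$ be $P_n$ conditioned on this event. Under the laws $Q_n$ the process is Markov. For an event $A$ determined by time $T$,
\begin{equation}\label{doob}
Q_n(A)\le \frac{E_n[h(n(T));A]}{h(n)}\le\frac{P_n(A)}{h(n)} .
\end{equation}

\begin{proposition}\label{hbounds}
There is $L_1$ such that, if $\|y\|\ge L_1$, then
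\[
h(n)\le C\log N\,\exp(-cNe^{-D(y)}).
\]
If also $D(y)\le(1-\eps)\log N$ for a fixed $\eps>0$, then $h(n)\ge\exp(-CNe^{-D(y)})$.
\end{proposition}

\textbf{Proof}
Apply Proposition \ref{shadow} turn by turn. As long as it does not fail, the position $y_k$ after $k$ turns satisfies $\|y_k-\rho^ky\|\le C_0/(1-\rho)$, so $D(y_k)\le D(y)+C$. Without a failure, the core is reached in fewer than $\log N$ turns. This gives the upper bound.

For the lower bound, with probability at least $1/2$ the process follows $\Phi$ up to a time at which $d(\Phi_ty)=D(y)$. Some type then has $\nu\le CNe^{-D(y)}$ individuals. With probability at least $c^\nu$, the next $\nu$ changes in its count are deaths. Meanwhile $\|Y\|\ge d(Y)-S\ge c\|y\|-C>L_0$, by (\ref{Dsize}). $\blacksquare$

Under $Q_n$ we may therefore discard fluctuations whose cost is much larger than $Ne^{-D}$. On $R_i$,
\begin{equation}\label{others}
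\max\{d_i,d_{i-1}\}\le D-c\,a_i .
\end{equation}
For $d_i$ this follows from $d_i\le S$ and (\ref{Dsize}). As for $d_{i-1}$, either it is zero, or it grows along $\Phi$ at rate at least $\mu_i$ during the time $a_i/\lambda_i$ left in the sector. Inside $R_i$, then, only type $i+1$ may fluctuate, and whether it does depends on the \textit{gap}
\[
G_i=D-d_{i+1}\ge0 .
\]
If $S=0$, then $D=\max\{a_i,\kappa_{i+1}(b_i+\rho_ia_i)\}$ on $R_i$, so that
\begin{equation}\label{gap}
G_i=\max\{0,g_i\},\qquad g_i=\kappa_{i+1}(b_i+\rho_ia_i)-a_i .
\end{equation}
If $S>0$, then (\ref{H}) gives $\sigma_1=\rho_1\rho_2<1$, $\sigma_2=\rho_2>1$ and $\sigma_3=\rho_3<1$. We have $d=\|y\|+S$ on $E_1$ and $d=\max\{\|y\|,S\}$ on $E_2\cup E_3$. Also $(d_2,d_3)=(a_1+S,b_1)$ on $R_1$, $d_3\le a_2$ on $R_2$, and $(d_1,d_2)=(a_3,b_3+S)$ on $R_3$. Therefore
\begin{equation}\label{gapS}
G_1=\max\{0,g_1-S,g'\},\qquad G_2\ge g_2,\qquad G_3=\max\{0,g_3+S\},
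\end{equation}
where $g'=\rho_2\rho_3(b_1+\rho_1a_1)-a_1$. In all cases, $G_i\ge c\|y\|$ if $\sigma_i>1$.

\subsection{Local behavior of the conditioned process}

\begin{proposition}\label{block}
There are constants $C_1$, $G_0$, $K\ge C_1+1$ and $T_0$ with the following property. Fix $\eps>0$, and suppose $T_0\le T\le\|y\|^{3/5}$ and $D(y)\le(1-\eps)\log N$. Outside an event of $Q_n$-probability at most $\exp(-N^{\eps/3})$, the following hold on the time interval $[0,T]$.
\begin{itemize}
\item[(i)] $\|Y(t)-y\|\le C_1T$ throughout.
\item[(ii)] If $a_i(y)\ge0$ and $|b_i(y)|\le\|y\|^{2/3}$, then $b_i$ increases by at least $cT$.
\item[(iii)] If $a_i(y),b_i(y)\ge KT$ and $G_i(y)>G_0$, then $(a_i,b_i)$ changes by $(-\lambda_iT,\mu_iT)+O(1)$.
\item[(iv)] If $a_i(y),b_i(y)\ge KT$ and $G_i(y)\le G_0$, then $b_i$ changes by $\mu_iT+O(1)$. Moreover, either $G_i(Y(T))>G_0$, or $a_i$ changes by $+\lambda_iT+O(1)$.
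\end{itemize}
\end{proposition}

\textbf{Proof}
The constants are chosen large, in the order listed. Note that $T=o(\log N)$. We call an event \textit{negligible} if its $Q_n$-probability is $o(\exp(-N^{\eps/3}))$.

(i) Consider a state with norm at least $L_1$ and $D\le(1-\eps/2)\log N$. Let $\nu=\min_kn_k\ge N^{\eps/2}/3$. By Proposition \ref{hbounds}, $h\ge e^{-C\nu}$. For $Y$ to move by 1, some count $n_k$ must make at least $n_k/3$ jumps, at rate at most $Cn_k$. By the Poisson tail bound, this happens within a time $t_0$ with $P$-probability at most $3(Ct_0)^{\nu/3}$. For a small constant $t_0$, the $Q$-probability is thus at most $3e^{-\nu}$. We apply this at the first $\lceil T/t_0\rceil$ successive moves of size 1. The hypotheses persist, because the total displacement is $O(T)$. This proves (i).

(ii) In cases (ii) and (iv) we have $d_i(y),d_{i-1}(y)\le D(y)-(C_1+2)T$. In case (iv) this follows from (\ref{others}). In case (ii) it follows from (\ref{Dsize}), as both numbers are at most $S+\|y\|^{2/3}$. Stop the process if (i) fails, and apply Proposition \ref{basic}(a) to types $i$ and $i-1$ with $\nu=Ne^{T-D(y)}$. By (\ref{doob}) and Proposition \ref{hbounds}, outside a negligible event,
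\[
b_i(Y(T))-b_i(y)=\int_0^T(F_i-F_{i-1})\,dt+O(1).
\]
By (\ref{diff}) and (i), the integral is at least $cT$ in case (ii), and equals $\mu_iT+O(1)$ in case (iv).

(iii) For $t\le T$, $\Phi_ty$ stays in $R_i$ with $a_i\ge T$, and neither $D$ nor $d_{i+1}$ increases along it. With (\ref{others}), this gives $\bar d\le D(y)-G_0$ in Proposition \ref{shadow}. For large $G_0$ its exceptional event is negligible, by (\ref{doob}) and Proposition \ref{hbounds}.

(iv) Here $\sigma_i<1$, so $s_i=0$. We use Proposition \ref{vertex} and its notation $j=i+1$, $\nu=n_j$, $\eta=e^{-2\lambda_iT}$. For large $K$ the initial state is in $U_{\eta/2}$, and (i) keeps the process in $U_\eta$, which does not meet the core. By (\ref{Dsize}), $\nu\le CNe^{-S-c\|y\|}$, which is much smaller than $\eta Ne^{-S}$. Part (a) of that proposition thus gives
\[
h(n)\ge\tfrac12(q-C\eta)^\nu .
\]
Put $\nu'=\nu e^{-\lambda_iT}\ge N^{\eps/2}$. Part (b) with $z=q/2$ gives
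\[
Q_n\big(\text{(i)},\ n_j(T)\le r\nu'\big)\le2\Big(\frac2q\Big)^{r\nu'}\Big(\frac{q-ce^{-\lambda_iT}}{q-C\eta}\Big)^\nu\le2e^{-c\nu'}
\]
if $r$ is a small constant. If $G_i(Y(T))\le G_0$, then $Ne^{-D(Y(T))}\ge e^{-G_0}n_j(T)$. Proposition \ref{hbounds} then gives $h(n(T))\le C\log N\,z^{2n_j(T)}$ for a constant $z<1$. By the first inequality in (\ref{doob}),
\begin{align*}
&Q_n\big(\text{(i)},\ G_i(Y(T))\le G_0,\ n_j(T)\ge r'\nu'\big)\\
&\qquad\le C\log N\;z^{r'\nu'}\Big(\frac{q+Ce^{-\lambda_iT}}{q-C\eta}\Big)^\nu\le C\log N\;e^{-\nu'}
\end{align*}
if $r'$ is a large constant. Both events are negligible. Finally, $r\nu'\le n_j(T)\le r'\nu'$ means that $a_i$ has increased by $\lambda_iT+O(1)$. $\blacksquare$

The next result takes over when the rarest type has few individuals.

\begin{proposition}\label{endgame}
For each $\delta>0$ and all small enough $\eps>0$ the following holds. Call an interior state \textup{decisive for $i$} if $D(y)\ge(1-\eps)\log N$ and the ball of radius $\delta\log N$ around $y$ lies in $R_i\cap\{G_i=0\}$. Then $Q_n(i\text{ fixates})\to1$, uniformly over these states.
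\end{proposition}

\textbf{Proof}
Again $s_i=0$. We use Proposition \ref{vertex} with $T=\alpha\log N$, taking $\alpha$ small in terms of $\delta$ and $\eps$ small in terms of $\alpha$. We have $\nu=n_j\le N^\eps$ and $a_i,b_i\ge\delta\log N$. By part (a), the probability that $i$ fixates without a visit to the core is at least $(1-o(1))q^\nu$. It suffices to show that $h(n)\le(1+o(1))q^\nu$.

As $D=d_j\le\log N$, (\ref{others}) gives $n_{i-1}\ge N^{c\delta}/3$. With $\xi$ as in Proposition \ref{basic}, let $\tau'$ be the first time at which $|\xi_{i-1}|\ge1/4$ or $n_j\ge N^{2\eps}$. Up to $\min\{\tau',T\}$, the count $n_{i-1}$ changes by a factor at most $N^{C\alpha}$, and the process stays in $U_\eta$. We split $h(n)$ into three contributions.

The event that $\tau'\le T$ and $|\xi_{i-1}(\tau')|\ge1/4$ has probability at most $C\exp(-cN^{2\eps})$, by Proposition \ref{basic}(a). If $\tau'\le T$ and $n_j(\tau')\ge N^{2\eps}$, then $Y(\tau')$ is in the ball, and $h(n(\tau'))\le C\log N\exp(-cN^{2\eps})$. Both contributions are $o(q^\nu)$. Lastly, Proposition \ref{vertex}(b) with $z=1-N^{-3\eps}$ gives
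\[
P_n(\tau'>T)\le z^{-N^{2\eps}}\big(q+CN^{3\eps-\lambda_i\alpha}\big)^\nu=(1+o(1))q^\nu .\qquad\blacksquare
\]

\subsection{Passing through a sector}

Fix a large $L$ and a small $\eps$. By Kurtz's theorem the process visits the core with high probability. Let $\tau_L$ be the first time after the \textit{last} visit at which $\|Y\|\ge L$. Decomposing according to the number of earlier trips from the core to this level, we see that, given $n(\tau_L)=n$, the process continues with law $Q_n$.

We divide the time after $\tau_L$ into \textit{passages}. The first is assigned to a sector containing $Y(\tau_L)$. A passage in sector $i$ which starts at norm $\ell$ consists of \textit{blocks} of duration $T=\sqrt\ell$. It ends as soon as a block would start with $a_i<KT$, and then a passage in sector $i+1$ begins. We stop altogether at the \textit{terminal time}, the first end of a block with $D>(1-\eps)\log N$.

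We assume from now on that every block obeys Proposition \ref{block}. Under this assumption $b_i$ increases by at least 1 in each block, so a passage has $O(\log N)$ blocks. In each application below, the norms will stay above $cL$ and there will be $O(\log\log N)$ passages. A union bound over the first block which fails then shows that the assumption holds with high probability.

By Proposition \ref{block}, a passage consists of the following stages, in this order. Any of them may be absent.
\begin{enumerate}
\item Blocks starting with $b_i<KT$, governed by (ii).
\item \textit{Descending} blocks, which start and end with $G_i\le G_0$. They move $(a_i,b_i)$ by $(\lambda_iT,\mu_iT)+O(1)$.
\item One \textit{switching} block, which starts with $G_i\le G_0$ and ends with $G_i>G_0$.
\item \textit{Free} blocks, which move $(a_i,b_i)$ by $(-\lambda_iT,\mu_iT)+O(1)$.
\end{enumerate}
Indeed, a free block raises $g_i$ (and $g'$, if $i=1$) by $\lambda_iT+O(1)$, so $G_i>G_0$ persists. Stage 4 preserves $b_i+\rho_ia_i$ up to a relative error $O(1/T)$, and stage 2 increases it. The norm thus stays above $c\ell$. Hence every passage but the first starts with $-C\sqrt\ell\le b_i\le0$, and stage 1 always has $O(1)$ blocks. We call these later passages \textit{regular}.

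The threshold $1/2$ appears because a descending block changes $g_i$ by
\begin{equation}\label{half}
(2\sigma_i-1)\lambda_iT+O(1).
\end{equation}

\begin{proposition}\label{passage}
Consider a regular passage in sector $i$ with initial norm $\ell$. If it is not interrupted by the terminal time, let $\ell'$ be its final norm.
\begin{itemize}
\item[(a)] If $\sigma_i>1$, then $\ell'=\rho_i\ell+O(\sqrt\ell)$.
\item[(b)] Let $1/2<\sigma_i<1$. Put $\beta=S$ if $i=1$ and $\beta=-S$ otherwise. If $S>0$, assume $\ell\ge cS$ and $(1-\sigma_i)\ell+\beta\ge c\ell$. Then
\[
\kappa_{i+1}\ell'=\gamma_i(\ell+2\beta)+O(\sqrt\ell).
\]
If, for a fixed $\delta>0$,
\begin{equation}\label{window}
e^{\delta}\gamma_i^{-1}\log N\le\ell\le e^{-\delta}\log N ,
\end{equation}
and $\eps$ is small enough, the passage contains the terminal time and the terminal state is decisive for $i$.
\item[(c)] If $\sigma_i<1/2$, the passage descends until the terminal time, with $\min\{a_i,b_i,-g_i\}\ge c\|Y\|-C\ell$. If $\ell=O(L)$ and $\eps$ is small enough, the terminal state is decisive for $i$.
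\end{itemize}
In cases (a) and (b), $D\le\gamma_i\kappa_i\ell+O(\sqrt\ell+S)$ throughout the passage. For $S=0$, the first passage either stays at norms between $cL$ and $CL$, or has $\sigma_i<1/2$ and behaves as in (c).
\end{proposition}

\textbf{Proof}
Stage 1 ends at $(a_i,b_i)=(\ell,0)+O(\sqrt\ell)$. In case (a) it is followed by $O(\sqrt\ell)$ free blocks, each changing $b_i+\rho_ia_i$ by $O(1)$.

In case (b), stage 1 ends with $g_i-\beta\le-c\ell$. If $S>0$ and $i=1$, also $g'\le-c\ell$. A descending block changes $g'$ by $(2\rho-1)\lambda_1T+O(1)<0$, so $g'$ cannot cause the switch. By (\ref{half}) there are $O(\sqrt\ell)$ descending blocks, and the switch occurs where $g_i-\beta=O(\sqrt\ell)$. The descent follows, within $O(\sqrt\ell)$, the line $b_i=\rho_i(a_i-\ell)$, on which
\[
g_i-\beta=(2\sigma_i-1)(a_i-a^*),\qquad a^*=\frac{\sigma_i\ell+\beta}{2\sigma_i-1}.
\]
At the switch, $\kappa_{i+1}(b_i+\rho_ia_i)=g_i+a_i$ equals $\beta+a^*=\gamma_i(\ell+2\beta)$ up to $O(\sqrt\ell)$. The remaining $O(\sqrt\ell)$ free blocks change it by $O(\sqrt\ell)$. This proves the formula for $\ell'$. The bound on $D$ follows from the same description, because $D$ differs by at most $S$ from its value for $S=0$.

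Under (\ref{window}), the terminal time comes during the descent, at $a_i=(1-\eps+o(1))\log N$. There $b_i$ and $-g_i$ (and $-g'$, if relevant) exceed a positive multiple of $\log N$ which does not depend on the small $\eps$. The state is thus decisive.

If $\sigma_i<1/2$, by (\ref{half}) each descending block raises $a_i$, $b_i$ and $-g_i$ by at least $cT$. A switch needs $g_i\ge-CT$. It is therefore impossible in a regular passage, and in the first passage it can occur only within $O(1)$ blocks. This gives (c), and the assertion on the first passage when $\sigma_i<1/2$. When $\sigma_i>1/2$, the first passage has $O(\sqrt L)$ blocks, again by (\ref{half}). $\blacksquare$

\section{Stable coexistence: which strategy fixates}\label{secstable}

In this section $S=0$, and we identify $\Lambda$ with the plane of logarithmic coordinates. The beginning of the last excursion is governed by the action
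\[
I(\varphi)=\int\sup_{r\in\mathbb R^3}\Big[r\cdot\dot\varphi-\sum_{j\ne k}\varphi_j\varphi_k(M\varphi)_j\,(e^{r_j-r_k}-1)\Big]dt .
\]
Let $V(x,x')$ be the infimum of $I$ over absolutely continuous paths in $\Lambda$ from $x$ to $x'$. Put
\[
W_R(x)=\inf_{\|x'\|\ge R}V(x,x'),\qquad W=\lim_{R\to\infty}W_R ,
\]
where the norm is that of the logarithmic coordinates. Both $V$ and $W$ are locally Lipschitz. The function $W$ is finite, since a straight segment to a side has finite action, and it is positive, since $x^*$ is globally asymptotically stable. The points of the optimal paths from $x^*$ to the boundary form the closed subset
\[
\cO=\{x\in\Lambda:\ V(x^*,x)+W(x)=W(x^*)\}
\]
of $\Lambda$. We say that \textit{the optimal path is unique} if $\cO$ is homeomorphic to $[0,\infty)$, with endpoint $x^*$.

On compact subsets of $\Lambda$ the jump rates are $N$ times smooth positive functions of $n/N$, up to a relative error $O(1/N)$. There $n(t)/N$ satisfies the sample path large deviation principle with speed $N$ and action $I$, uniformly in the initial point \cite[Ch. 5]{SW}, \cite[Ch. 5]{FW}. We use two standard consequences, cf. \cite[Ch. 4]{FW}. Let $\alpha>0$, let $B$ be a ball around $x^*$, and let $\Lambda'\subset\Lambda$ be compact.
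\begin{itemize}
\item A fixed path $\varphi$ in $\Lambda$ is followed, within any prescribed distance, with probability at least $e^{-N(I(\varphi)+\alpha)}$.
\item Uniformly in $x\in\Lambda'$, the probability of going from $x$ to a closed set $Z$ inside $\Lambda'\setminus B$ is at most $\exp(-N(\inf_ZV(x,\cdot)-\alpha))$.
\end{itemize}
The second bound needs no time limit. All replicator orbits enter $B$, so long stays in $\Lambda'\setminus B$ have arbitrarily large action.

\begin{proposition}\label{ldp}
(a) If $Z\subset\Lambda\setminus\cO$ is compact, then with high probability $Z$ is not visited after the last visit to the core.

(b) Suppose the optimal path is unique and fix $L$. For each $z\in\cO$ of large enough norm, with high probability $Y$ comes within distance 2 of $z$ after $\tau_L$ and before the terminal time.
\end{proposition}

\textbf{Proof}
(a) We may assume that $Z$ is a small ball around some $z\notin\cO$. Write $W^*=W(x^*)$ and $V^*=\min\{V(x^*,z),W^*\}$. By the triangle inequality and $W(z)>0$, there is $\alpha>0$ with $V^*+W(z)\ge W^*+10\alpha$. Choose $R$ large, and then $Z$ and two balls $B\subset B'$ around $x^*$ small. Consider the excursions which start on leaving $B'$ and end on entering $B$.

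An excursion never ends with probability at least $e^{-N(W^*+2\alpha)}$. Indeed, it may go around $B$, follow an almost optimal path to norm $R$, and then lose its rarest type by consecutive deaths, which has probability at least $\exp(-CNe^{-R})$.

An excursion which visits $Z$ and never ends must first reach $Z\cup\{\|y\|\ge R\}$, and later go from $Z$ to $\{\|y\|\ge R\}$. This has probability at most $e^{-N(V^*+W(z)-6\alpha)}$. Summing over the excursions, the probability that the last one visits $Z$ is at most the ratio of our two bounds, which tends to 0. Since $B$ is visited with high probability, (a) follows.

(b) Let $z$ come after all points of $\cO$ with norm at most $L+4$. Take the parts of $\cO$ before and after $z$, and remove from both the open unit ball around $z$. We get two disjoint closed sets, the first one compact, so their distance is positive. By (a), in any bounded region the process stays arbitrarily close to $\cO$, and its jumps there tend to 0. At time $\tau_L$ it is near the first set, and it must leave its neighborhood. It can do so only by passing near the ball. $\blacksquare$

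\begin{theorem}\label{thtrap}
Suppose that $\rho<1$, that no index equals $1/2$ or 1, and that some index is below $1/2$. Let $x\in\Lambda$. Then $\pi_i^N(x)\to0$ unless $\sigma_i<1/2$ and $e_i$ is in the closure of $\cO$. In particular, if exactly one strategy has index below $1/2$, it fixates with high probability. If the optimal path is unique, it converges to a vertex $e_i$, and $\pi_i^N(x)\to1$.
\end{theorem}

\textbf{Proof}
By Proposition \ref{passage}, with high probability one of the first four passages lies in a sector with index below $1/2$ and descends until the terminal time. By Proposition \ref{endgame}, the strategy of that sector fixates with high probability.

Suppose $\limsup\pi_i^N(x)>0$. Then $\sigma_i<1/2$. Moreover, with probability not tending to 0, we have
\[
\min\{a_i,b_i\}\ge c\|Y\|-CL
\]
from $\tau_L$ to the terminal time. By Proposition \ref{ldp}(a), $\cO$ contains points with $\min\{a_i,b_i\}$ arbitrarily large, so it accumulates at $e_i$. If the optimal path is unique, then by Proposition \ref{ldp}(b) all its points of large norm satisfy the same inequality up to a constant. The path thus converges to $e_i$, which can happen for only one $i$. $\blacksquare$

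\begin{theorem}\label{thstable}
Suppose that $\rho<1$ and that all indices are above $1/2$ and different from 1. Let $\Theta$ be the set of accumulation points in $\mathbb T$ of $\log(\kappa_1\|y\|)$ as $y\to\infty$ in $\cO\cap E_1$. Then $\Theta$ is not empty, and fixation from every $x\in\Lambda$ rotates with phase set $\Theta$. If the optimal path is unique, $\Theta$ is a single point.
\end{theorem}

\textbf{Proof}
Number the passages so that passage 1 is the first regular one in sector 1. Let $\ell_k$ be their initial norms and $D_k=\kappa_k\ell_k$. By Proposition \ref{passage}, $cL\le D_1\le CL$ and $D_{k+1}=\gamma_kD_k+O(\sqrt{D_k})$. As $\Gamma>1$, the $D_k$ grow geometrically, and
\begin{equation}\label{phase}
\big|\log D_k-\log D_1-\log(\gamma_1\cdots\gamma_{k-1})\big|\le C/\sqrt L .
\end{equation}
During passage 1 the process crosses $E_1$ at norm $\ell_1+O(\sqrt L)$. By Proposition \ref{ldp}(a) and compactness, with high probability it does so within distance 1 of $\cO\cap E_1$. Since $L$ is arbitrary, this set is unbounded and $\Theta\ne\emptyset$. Moreover, given $\delta>0$, for large $L$ the number $\log D_1$ is within $\delta$ of $\Theta$ with high probability.

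Let $J\subset J_i$ be compact, at distance at least $3\delta$ from the ends of $J_i$, and suppose $\log\log N-\Theta\subset J$. Take $L$ so large that the bound in (\ref{phase}) is below $\delta$, and then $\eps$ small. There is $k\equiv i$ such that $\hat D=D_1\gamma_1\cdots\gamma_{k-1}$ satisfies
\[
e^{2\delta}\gamma_i^{-1}\log N\le\hat D\le e^{-2\delta}\log N .
\]
By (\ref{phase}) and the bound on $D$ in Proposition \ref{passage}, the passages before the $k$-th keep $D\le(e^{-\delta}+o(1))\log N$. None of them is interrupted. Passage $k$ then satisfies (\ref{window}), and $i$ fixates with high probability by Proposition \ref{endgame}.

Suppose now that the optimal path is unique, and take two points of $\cO\cap E_1$ with large norms. By Proposition \ref{ldp}(b), with high probability the process comes within distance 2 of both. This is possible only in stage 1 of passages in sector 1. By (\ref{phase}), the two values of $\log(\kappa_1\|y\|)$ differ in $\mathbb T$ by at most $C/\sqrt L$. As $L$ is arbitrary, $\Theta$ is a point. $\blacksquare$

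\section{Stable games with no large population limit}\label{secopen}

We now locate the phase without solving the variational problem. When $S$ is large, type 2 is rare at the equilibrium of $M^S$. The last excursion is then forced to begin with a long descent in sector 1, which erases the influence of its starting point.

\begin{theorem}\label{thopen}
Suppose that $M$ satisfies (\ref{H}), so that $\gamma_2=1$ and $\gamma_1,\gamma_3>1$. Let
\[
\omega=\frac{2\gamma_3(\gamma_1-1)}{\gamma_1\gamma_3-1}.
\]
There are $S_0$ and $C$, locally uniform in $M$, with the following property. For the pay-off matrix $M^S$ with $S\ge S_0$, fixation from every $x\in\Lambda$ rotates with phase set the closed arc of center $\log(\omega S)$ and radius $CS^{-1/3}$.
\end{theorem}

\textbf{Proof}
Take $L=S^{2/3}$ and recall (\ref{gapS}). At norms of order $L$ both $G_2$ and $G_3$ exceed $G_0$, so passages in sectors 2 and 3 have no descent and end at norms of order $L$. In sector 1, each descending block lowers $g'$ by at least $cT$, because $\rho<1/2$. As in the proof of Proposition \ref{passage}(c), $g'$ can cause a switch only within $O(1)$ blocks of the start of the first passage.

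Hence one of the first four passages is in sector 1, starts at a norm of order $L$, and descends until $g_1=S+O(\sqrt L)$. It has $O(S/\sqrt L)$ blocks. The computation in Proposition \ref{passage}(b) applies to it with $\ell$ replaced by 0, and with total error $O(L+S/\sqrt L)=O(S^{2/3})$. Its final norm $\ell'$ thus satisfies
\[
\rho_2\ell'=2\gamma_1S+O(S^{2/3}).
\]
By Proposition \ref{passage}(a), the next passage in sector 3 starts at norm $2\gamma_1S+O(S^{2/3})$. The hypotheses of Proposition \ref{passage}(b) hold for it, because
\[
2\gamma_1(1-\sigma_3)=\frac{2\sigma_1-2\rho}{2\sigma_1-1}>1 .
\]
Let $\ell^{(1)},\ell^{(2)},\dots$ be the initial norms of the subsequent passages in sector 1. We obtain $\ell^{(1)}=2\gamma_3(\gamma_1-1)S+O(S^{2/3})$ and, inductively,
\[
\ell^{(k+1)}=\gamma_3\big(\gamma_1(\ell^{(k)}+2S)-2S\big)+O\big(\sqrt{\ell^{(k)}}\big).
\]
The hypotheses of Proposition \ref{passage}(b) continue to hold, since the norms increase from turn to turn. By the choice of $\omega$, the recursion multiplies $\ell^{(k)}+\omega S$ by $\Gamma$, up to the error term. The relative errors are summable, so
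\[
\log(\ell^{(k)}+\omega S)=\log(\omega S)+k\log\Gamma+O(S^{-1/3})
\]
uniformly in $k$.

Now fix $S$ and let $N\to\infty$. At norms of order $\log N$ the terms of order $S$ are negligible, and the passage in sector 3 following the $k$-th one in sector 1 starts at norm $(\gamma_1+o(1))\ell^{(k)}$. Let $\Theta$ be the arc in the statement, with $C$ large, and suppose $\log\log N-\Theta\subset J$ for a compact $J\subset J_i$. As in the proof of Theorem \ref{thstable}, for small $\delta$ and $\eps$ the process reaches, before the terminal time, a passage in sector $i$ satisfying (\ref{window}). Proposition \ref{endgame} shows that $i$ fixates with high probability. $\blacksquare$

\begin{corollary}\label{cor}
There is a non-empty open set of positive $3\times3$ pay-off matrices for which the replicator dynamics has an equilibrium globally asymptotically stable in $\Lambda$, and for which
\[
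\liminf_{N\to\infty}\pi_i^N(x)=0,\qquad\limsup_{N\to\infty}\pi_i^N(x)=1
\]
for $i=1,3$ and all $x\in\Lambda$.
\end{corollary}

\textbf{Proof}
Conditions (\ref{H}) are open, and they hold for (\ref{example}) with $S=0$, where $(\rho_1,\rho_2,\rho_3)=(1/3,2,2/3)$. Fix $S$ so large that, for all $M$ near this matrix, Theorem \ref{thopen} applies with an arc shorter than $J_1$ and $J_3$. The corresponding matrices $M^S$ form an open set, and they have $\rho<1$. $\blacksquare$

For (\ref{example}) we have $\gamma_1=\gamma_3=2$ and $\omega=4/3$. Write $\log N=\frac43S\cdot2^t$. If $t\to\infty$ at distance more than $CS^{-1/3}$ from the integers, then with high probability the winner is strategy 1 when the integer part of $t$ is even, and strategy 3 when it is odd.

\section{Conclusions}\label{secconc}

For cyclic dominance, the classification sought in \cite{FN} is finer than the phase portrait of the replicator dynamics. Among the games with a globally stable equilibrium, some have a fixed winner which can be read from the indices, while on an open set of others the winner changes forever as $N$ grows. The changes are extremely slow. The practical lesson is that a winner observed over a range of population sizes cannot in general be extrapolated to $N=\infty$.

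Our description is not fully explicit in two regions, both with $\rho<1$. If several indices are below $1/2$, the choice among them depends on $\cO$. If all are above $1/2$ and several are below 1, so does the phase, and Theorem \ref{thstable} says little if $\Theta$ is widely spread. Uniqueness of the optimal path removes both ambiguities. It fails for cyclically symmetric matrices. We expect it to hold for almost every matrix, but have not proved this. Theorems \ref{thexcl}, \ref{thunstable} and \ref{thopen} and Corollary \ref{cor} do not depend on it. Also open are the borderline indices $1/2$ and 1 in the stable case, and the shape of the transition between consecutive winners.

\appendix
\section{Some estimates on birth-death processes}

A single count $n_j$ is not a Markov chain, but bounds on its rates are enough for our purposes. The generator applied to $z^{n_j}$, $z>0$, gives
\begin{equation}\label{gen}
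n_jz^{n_j-1}(1-z)(v_j-u_jz).
\end{equation}

\begin{proposition}\label{basic}
(a) Let $\xi_j(t)=\log(n_j(t)/n_j(0))-\int_0^t(u_j-v_j)$. Suppose that $\tau$ is a bounded stopping time with $n_j\ge\nu$ on $[0,\tau)$ and $\int_0^\tau dt/n_j\le1/\nu$. Then
\[
P_n\Big(\sup_{t\le\tau}|\xi_j(t)|\ge1/4\Big)\le Ce^{-c\nu}.
\]

(b) The probability that $n_j+1$ changes by a factor $r>1$, upwards or downwards, within time $T$ is at most $2e^{CT}/r$.

(c) If $n_{i-1}=0$, strategy $i$ fixates with probability at most $e^{-cn_{i+1}}$.
\end{proposition}

\textbf{Proof}
(a) We may assume $\nu$ large. For $1\le|r|\le n_j$ and $n_j\ge2$, the generator applied to $n_j^r$ is $n_j^r\,(r(u_j-v_j)+O(r^2/n_j))$. Hence $\exp(r\xi_j-Cr^2\int dt/n_j)$ is a supermartingale up to $\tau$ if $1\le|r|\le\nu$. The maximal inequality bounds the probability by $2\exp(-|r|/4+Cr^2/\nu)$. Take for $|r|$ a small multiple of $\nu$.

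(b) The processes $e^{-Ct}(n_j+1)^{\pm1}$ are supermartingales.

(c) By (\ref{diff}), $u_{i+1}\ge e^{c}v_{i+1}$ when $n_{i-1}=0$. By (\ref{gen}), $e^{-cn_{i+1}}$ is then a supermartingale. $\blacksquare$

\begin{proposition}\label{vertex}
Suppose $s_i=0$. Let $j=i+1$ and $q=m_{ii}/m_{ji}<1$. Let $T$ exceed a large constant, with $\eta=e^{-2\lambda_iT}\ge N^{-1/2}$. Let $\tau$ be the exit time from
\[
U_\eta=\{n:\ e^{s_k}n_k<\eta N\ \text{for }k\ne i\}.
\]
For $n\in U_{\eta/2}$ and $\nu=n_j$:

(a) $P_n(\tau=\infty,\ i\text{ fixates})\ge(q-C\eta)^\nu-2\exp(-c\eta Ne^{-S})$.

(b) For $0<z<1$ we have $E_n[z^{n_j(T)};\tau>T]\le\phi(z)^\nu$, where
\[
\phi(z)\le q+\frac{Ce^{-\lambda_iT}}{1-z}\qquad\text{and}\qquad\phi(q/2)\le q-ce^{-\lambda_iT}.
\]
\end{proposition}

\textbf{Proof}
In $U_\eta$ we have $u_j=m_{ji}+O(\eta)$, $v_j=m_{ii}+O(\eta)$ and $v_{i-1}\ge e^cu_{i-1}$.

(a) By (\ref{gen}), up to time $\tau$, $(q-C\eta)^{n_j}$ is a submartingale and $e^{cn_{i-1}}$ is a supermartingale. The latter shows that type $i-1$ causes the exit with probability at most $\exp(-c\eta Ne^{-S})$. If type $j$ causes it, the submartingale has at most this same value at the exit. If there is no exit, $i$ fixates almost surely. Optional stopping gives (a).

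(b) Put $u=m_{ji}-C\eta\le u_j$ and $v=m_{ii}+C\eta\ge v_j$. Let $\phi_t$ solve $\dot\phi=(1-\phi)(v-u\phi)$ with $\phi_0=z$. By (\ref{gen}), $\phi_{T-t}^{\,n_j(t)}$ is a supermartingale up to $\min\{\tau,T\}$, so we may take $\phi(z)=\phi_T$. Explicitly,
\[
\frac{\phi_T-v/u}{1-\phi_T}=e^{-(u-v)T}\,\frac{z-v/u}{1-z}.
\]
Both bounds follow, because $v/u=q+O(\eta)$ and $(u-v)T=\lambda_iT+O(1)$. $\blacksquare$

\end{document}
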